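# How Fast Can the Strongest Enemy Be Found? Minimax-Optimal Learning of Evasion Attacks in RL

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a reinforcement learning (RL) agent is measured by its return under the strongest admissible perturbation of its observations. Sun et al. (2022) proved that this adversary is obtained by pairing an exact "actor", which crafts perturbations, with an optimal "director", which chooses what to aim for. Their theorem does not say how much interaction the director needs, or what happens when the actor is inexact. This paper answers both questions. We give an actor-director method, O-AD, whose leading regret term over $K$ episodes is $\tilde O(\min\{1,\rho\sqrt H\}\,H\sqrt{SAK})$. Here $S$ and $A$ count the victim's states and actions, $H$ is the effective horizon, and $\rho$ is the largest Hellinger distance by which a perturbation moves the victim's action distribution. The bound does not depend on the number of perturbations, and it shrinks with the attack budget. An actor error $\tau$ adds $O(\tau H)$ per episode. A lower bound shows that the leading term is optimal in every parameter up to logarithms. A second lower bound shows that black-box attackers cannot obtain the factor $\min\{1,\rho\sqrt H\}$.

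## 1 Introduction

An evasion attacker perturbs the observations of a trained agent in order to lower its return. A weak attacker makes the agent look safer than it is, so a reliable evaluation needs the strongest one. When the dynamics are unknown, that attacker has to be learned. We study the following question:

**How much interaction is necessary and sufficient to learn the strongest adversary, and how does the answer depend on the attack budget?**

Existing theory reduces this task to another RL problem. SA-RL (Zhang et al., 2021) treats each perturbed observation as an action. PA-AD (Sun et al., 2022) lets a director choose a direction in policy space and lets an actor push the victim along it. The main theorem of Sun et al. (their Theorem 7) states that an optimal director induces an optimal adversary. For stochastic victims, the theorem requires the actor to solve an equality-constrained problem exactly, and the relaxation used in practice has no guarantee. It also gives no learning rate. McMahan et al. (2024) later obtained sample complexity polynomial in the size of a model that lists every observation.

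The role of the budget is subtle. A small budget makes the returns of all adversaries similar, but it does not reduce the noise in those returns. To a generic learner, the problem looks like a bandit with small gaps, and small gaps do not improve the worst-case $\sqrt K$ rate. We show that an attacker who knows the victim can do better. All adversaries induce similar trajectories, so most of the error in estimating their values is shared, and it cancels when they are compared.

**Summary of Contributions**

**(1)** We prove a cancellation theorem for optimistic attackers. The loss in an episode is controlled by the estimation errors on the attacker's own trajectory, multiplied by weights whose mean square vanishes with the budget (Theorem 5).

**(2)** We strengthen the optimality theorem of PA-AD to a finite-sample guarantee with an inexact actor. It holds for stochastic and deterministic victims and needs polynomially many actor calls (Theorem 7).

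**(3)** We prove a matching lower bound, which determines the minimax regret up to logarithms once $K$ passes a polynomial threshold. We also separate white-box from black-box attackers (Theorem 8 and Corollary 9).

**(4)** For linear mixture environments, we obtain the same budget factor with no dependence on $S$ or $A$ and no structural assumption on the victim (Theorem 10).

## 2 Preliminaries and Notations

**The Victim RL Agent** The environment is a finite MDP $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with $R(s,a)\in[0,1]$. Write $S=|\mathcal S|$, $A=|\mathcal A|$ and $H=1/(1-\gamma)$. A fixed victim $\pi$ maps observations to distributions over $\mathcal A$.

**Evasion Attacker** An admissible adversary $h$ replaces state $s$ by an observation $h(s)$ in the $\ell_p$ ball $\mathcal B_\epsilon(s)$. The victim then follows $\pi_h(\cdot|s)=\pi(\cdot|h(s))$ and has value $V^{\pi_h}$. The ball may contain infinitely many observations. We assume only that
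$$\mathcal K_s=\{\pi(\cdot|\tilde s):\tilde s\in\mathcal B_\epsilon(s)\}$$
is compact, which holds for continuous victims and for deterministic victims.

It is convenient to let the attacker maximize $r=1-R$, so its value is $W^h=H-V^{\pi_h}$. By the Bellman equation for the adversary (Zhang et al., 2020), some $h^*$ is optimal in all states, and its value $W^*$ satisfies
$$W^*(s)=\max_{p\in\mathcal K_s}\langle p,Q^*(s,\cdot)\rangle,\qquad Q^*=r+\gamma PW^*. \tag{1}$$

**Learning Protocol** As in Sun et al. (2022), the attacker knows $\pi$ but not the environment. At each step it observes the state, action, reward and next state. After each step, the episode ends independently with probability $1-\gamma$. The episode length $\ell$ therefore satisfies $\mathbb E\ell=H$ and $\mathbb E\ell^2\le2H^2$, and expected episode returns equal discounted values. Episode $k$ starts at a state $s^k$, which may depend on the past and is not chosen by the attacker.

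**Definition 1 (Attack Regret).** An attacker that uses $h_k$ in episode $k$ has regret
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V^{\pi_{h_k}}(s^k)-V^{\pi_{h^*}}(s^k)\big)=\mathbb E\sum_{k=1}^K\big(W^*(s^k)-W^{h_k}(s^k)\big).$$

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\tilde O$ hides logarithmic factors.

## 3 Understanding Attack Regret via Trajectory Perturbations

In this section, we first measure the budget by its effect on trajectories, then show how this quantity controls the cost of estimation errors.

**Evasion Attacks Move the Law of an Episode** Sun et al. view an attack as a perturbation of the policy. We carry this view over to the law $\mathbb P^{\pi_h}_s$ of an episode $(s_1,a_1,\dots,s_\ell,a_\ell)$ started at $s$. Let $\mathrm{hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance.

**Definition 2 (Policy Radius and Trajectory Radius).**
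$$\rho=\max_s\max_{p\in\mathcal K_s}\mathrm{hel}\big(p,\pi(\cdot|s)\big),\qquad \beta=\sup_{s,h}\mathrm{hel}\big(\mathbb P_s^{\pi_h},\mathbb P_s^{\pi}\big).$$

**Lemma 3.**

1. $\beta\le\min\{\sqrt2,\rho\sqrt H\}$.
2. Every admissible $h$ satisfies $\|W^*-W^h\|_\infty\le6\beta H$.
3. If $\pi$ is a softmax policy whose logits are $\kappa$-Lipschitz from $\ell_p$ to $\ell_\infty$, then $\rho\le\kappa\epsilon/2$.

**Shared Errors Cancel** Our attacker will act greedily on an overestimate of $Q^*$. The next definition records the properties we need.

**Definition 4 (Optimistic Plan).** A triple $(U,Q,h)$ is a $\tau$-optimistic plan if $W^*\le U\le H$, $Q^*\le Q\le H$, and
$$\max_{p\in\mathcal K_s}\langle p,Q(s,\cdot)\rangle\le U(s)\le\langle\pi_h(\cdot|s),Q(s,\cdot)\rangle+2\tau\quad\text{for all }s. \tag{2}$$
Its surplus is $e=Q-r-\gamma PU$, which may have either sign.

Within an episode, let $\mathcal F_t$ be generated by the history through $(s_t,a_t)$. For $t>\ell$, we place the process in a terminal state where all functions of states and actions vanish. A subscript $t$ on such a function denotes evaluation at $(s_t,a_t)$.

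**Theorem 5 (Cancellation).** Fix a $\tau$-optimistic plan and a start state $s_1$, and let $\mathbb E$ denote expectation under $\mathbb P^{\pi_h}_{s_1}$. There is a nondecreasing adapted process $M_t\in[0,1]$ with $\mathbb EM_\infty^2\le288\beta^2$ such that, for every stopping time $T\le\ell+1$,
$$W^*(s_1)-W^h(s_1)\le\mathbb E\Big[\sum_{t<T}M_t|e_t|+H(M_T+6\beta)\mathbf 1\{T\le\ell\}\Big]+2\tau H .$$

The usual analysis of optimism charges every surplus in full. Theorem 5 charges it only to the extent that the history so far distinguishes $h$ from $h^*$. The expectation is still under the attacker's own adversary, so no coverage of the trajectories of $h^*$ is required. Lemma 3 and Theorem 5 are proven in Appendix A.

## 4 O-AD: Minimax-Optimal Evasion Attack

We now introduce the *Optimistic Actor-Director (O-AD)*. It keeps the division of labor of PA-AD: the director learns from the environment, and the actor deals with the victim. The message between them is a vector of action scores.

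**Definition 6 ($\tau$-Actor).** A $\tau$-actor is a map $g$ that, given $q\in[0,H]^{\mathcal A}$ and a state $s$, returns $g(q,s)\in\mathcal B_\epsilon(s)$ with
$$\langle\pi(\cdot|g(q,s)),q\rangle\ge\max_{p\in\mathcal K_s}\langle p,q\rangle-\tau .$$

The budget is the actor's only constraint. Its objective has the form of the MinQ attack (Pattanaik et al., 2018), which Sun et al. show to be suboptimal when the scores come from the victim's own Q function. In O-AD, the director supplies the scores.

Let $L=\log(5S^2AHK^3)$. For a pair $(s,a)$ visited $n$ times in earlier episodes, let $\hat P$ be its empirical next-state distribution and $\widehat{\mathrm{sd}}$ the standard deviation under $\hat P$. Using the monotone bonus of Zhang, Ji and Du (2021), define
$$F(U)(s,a)=\min\Big\{H,\ r(s,a)+\gamma\hat PU+\gamma\max\Big\{\sqrt{\tfrac{8L}{n}}\,\widehat{\mathrm{sd}}(U),\ \tfrac{8HL}{n}\Big\}\Big\}, \tag{3}$$
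with $F(U)(s,a)=H$ when $n=0$.

> **Algorithm 1: O-AD.** In each episode $k=1,\dots,K$:
> 1. The director sets $U\equiv H$.
> 2. The director computes $Q=F(U)$.
> 3. For each $s$, the actor returns $h(s)=g(Q(s,\cdot),s)$. Put $w(s)=\langle\pi_h(\cdot|s),Q(s,\cdot)\rangle$.
> 4. If $U(s)>w(s)+2\tau$ for some $s$, the director sets $U\leftarrow\min\{U,w+\tau\}$ and returns to line 2.
> 5. The episode is played with $h_k=h$, and its transitions are stored.

**Theorem 7 (Optimality of O-AD).** Consider any finite MDP, victim and budget.

1. With a $\tau$-actor, the director $s\mapsto Q^*(s,\cdot)$ induces an adversary within $\tau H$ of optimal in every state. With an exact actor, every optimal director induces an optimal adversary.
2. For every $K\ge1$ and $\tau\in(0,1]$, Algorithm 1 with a $\tau$-actor satisfies
$$\mathrm{Reg}(K)\le C\Big(\beta HL\sqrt{SAK}+\min\big\{HS^2AL^2,\ \beta HLS\sqrt{AK}\big\}+\tau HK\Big).$$
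3. Each episode uses $O\big(SH(S+\log(1/\tau))\big)$ actor calls.

Part 1 follows quickly from (1) and shows that the guarantee of PA-AD is retained. Part 2 is the main result. The algorithm does not need to know $\beta$ or $\rho$. By Lemma 3, for a Lipschitz softmax victim the statistical part of the bound vanishes at least linearly in $\epsilon$. The proof is in Appendix B.

**Efficiency of O-AD** The next theorem shows that the leading term cannot be improved, and that it depends on knowing the victim. Call an attacker *black-box* if, like SA-RL, it learns about $\pi$ only from the episodes it plays.

**Theorem 8 (Lower Bounds).** Let $S,A\ge3$, $\gamma\ge1/2$, $\epsilon>0$, $b\in(0,1]$ and $K\ge1$. Each statement below holds on some instance with $\rho\le b/\sqrt H$ (hence $\beta\le b$) and i.i.d. start states. The instance may depend on the attacker.

1. Any attacker, even one that knows $\pi$ and $R$, has $\mathrm{Reg}(K)\ge\frac1{125}\,bH\min\{K,\sqrt{SAK}\}$.
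2. Any black-box attacker, even one that knows $P$ and $R$, has $\mathrm{Reg}(K)\ge\frac1{125}\,H\min\{bK,\sqrt{SAK}\}$.

The same bounds divided by $K$ hold for the expected suboptimality, from the start distribution, of an adversary output after $K$ episodes.

The proof is in Appendix C.

**Corollary 9 (Minimax Rate).** Let $S,A\ge3$, $\gamma\ge1/2$, $\epsilon,\rho_0>0$ and $b=\min\{1,\rho_0\sqrt H\}$. Over all instances with $\rho\le\rho_0$, the minimax attack regret is
$$\tilde\Theta\big(bH\sqrt{SAK}\big)\qquad\text{for }K\ge S^3A/b^2,$$
and O-AD attains it. For every $K$, O-AD is within a factor $\tilde O(\sqrt S)$ of minimax. With i.i.d. start states, $\tilde\Theta(b^2H^2SA/\eta^2)$ episodes are necessary and sufficient for expected suboptimality $\eta\le b^2H/(125S)$.

*Proof.* Lemma 3 gives $\beta\le\sqrt2\,b$. Apply Theorem 7 with $\tau=b/K$ and compare it with Theorem 8(1). For $K\le SA$, use Lemma 3(2) as the upper bound. For the last claim, output a uniformly random $h_k$, whose expected suboptimality is $\mathrm{Reg}(K)/K$. ∎

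At this accuracy, a black-box attacker needs $\Omega(H^2SA/\eta^2)$ episodes by Theorem 8(2). Knowing the victim therefore saves a factor of at least $1/b^2$, up to logarithms.

**Extending to Large State Spaces** Theorem 5 does not use the tabular form of (3). Suppose that $R$ is known and $P=\sum_{i=1}^d\theta_i^*P_i$, where the transition kernels $P_i$ are known and $\theta^*$ is unknown with $\|\theta^*\|_2\le1$.

**Theorem 10 (Linear Mixture Environments).** For any victim, Algorithm 1 with the operator $F$ of Appendix D satisfies
$$\mathrm{Reg}(K)\le C\beta\,dH^{3/2}\sqrt K\,\log(2dHK)+2\tau HK .$$

This guarantee is statistical, since planning still sweeps over the states. We do not claim that its dependence on $H$ is optimal.

## 5 Related Work

**RL-based Evasion Attacks on States** Russo and Proutiere (2021) and Zhang et al. (2020; 2021) formulate the optimal attack as an MDP. The actor-director split and the policy-perturbation view are due to Sun et al. (2022). Liang et al. (2022) estimate worst-case values with a Bellman operator of the form (1). The closest learning guarantee is that of McMahan et al. (2024), who cover more attack surfaces than we do. Their bound is polynomial in the number of observations, and their linear result requires a linear victim as well as a linear MDP. To our knowledge, none of these works gives a rate that improves with a smaller budget, or a matching lower bound.

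**Optimistic Exploration** Variance-based regret analysis follows Azar et al. (2017). The bonus (3) and its monotonicity argument come from Zhang, Ji and Du (2021), and the term "surplus" comes from Simchowitz and Jamieson (2019). When $\beta$ is of constant order, Theorem 7 has the same form as the bound of Zhang, Ji and Du for ordinary RL. The factor $\beta$, and Theorem 5 that produces it, are our contribution. Appendix D uses the value-targeted regression of Ayoub et al. (2020).

**Other Works on Learning through Known Distributions** The victim's action mediates the effect of a perturbation. Lu et al. (2022) use such causal structure in MDPs to remove the dependence on the number of interventions. Under mediator feedback, similarity between policies is known to reduce regret (Metelli et al., 2021; Eldowa et al., 2024). Those results treat each policy as an arm. Our result obtains a gain of this kind within dynamic programming, together with the optimal dependence on $S$, $A$ and $H$.

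## 6 Conclusion

We showed that an actor-director attacker can learn the strongest adversary at the minimax rate, with an inexact actor and at a cost that falls with the budget. A gap of order $\sqrt S$ remains for $K<S^3A/b^2$. Like PA-AD, our method treats the actor's one-step problem as a subroutine, and that problem can be computationally hard for neural victims. The results are theoretical, and we have not tested O-AD empirically.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration-exploitation tradeoff using variance estimates in multi-armed bandits. Theoretical Computer Science, 2009.
- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
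- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- Y. Liang, Y. Sun, R. Zheng, F. Huang. Efficient adversarial training without attacking: Worst-case-aware robust reinforcement learning. NeurIPS, 2022.
- Y. Lu, A. Meisami, A. Tewari. Efficient reinforcement learning with prior causal knowledge. CLeaR, 2022.
- J. McMahan, Y. Wu, X. Zhu, Q. Xie. Optimal attack and defense for reinforcement learning. AAAI, 2024.
- A. M. Metelli, M. Papini, P. D'Oro, M. Restelli. Policy optimization as online learning with mediator feedback. AAAI, 2021.
- A. Pattanaik, Z. Tang, S. Liu, G. Bommannan, G. Chowdhary. Robust deep reinforcement learning with adversarial attacks. AAMAS, 2018.
- A. Russo, A. Proutiere. Optimal attacks on reinforcement learning policies. ACC, 2021.
- M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.
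- Y. Sun, R. Zheng, Y. Liang, F. Huang. Who is the strongest enemy? Towards optimal and efficient evasion attacks in deep RL. ICLR, 2022. arXiv:2106.05087.
- H. Zhang, H. Chen, C. Xiao, B. Li, M. Liu, D. Boning, C.-J. Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.
- H. Zhang, H. Chen, D. Boning, C.-J. Hsieh. Robust reinforcement learning on state observations with learned optimal adversary. ICLR, 2021.
- Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

# Appendix

## A Properties of Trajectory Perturbations

Write $\mathbb P=\mathbb P^{\pi_h}_{s_1}$ and $\mathbb P^*=\mathbb P^{\pi_{h^*}}_{s_1}$, with expectations $\mathbb E$ and $\mathbb E^*$. By the triangle inequality, $\mathrm{hel}(\mathbb P,\mathbb P^*)\le2\beta$.

### A.1 Proof of Lemma 3

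(1) The affinity $\sum\sqrt{pp'}$ equals $1-\mathrm{hel}^2(p,p')/2$. Condition on $\ell$. The attacked and clean episodes share their transition factors. Summing out the steps from last to first shows that their affinity is at least $(1-\rho^2/2)^\ell\ge1-\ell\rho^2/2$. Averaging over $\ell$ gives $\beta^2\le\rho^2H$. The bound $\sqrt2$ holds for every Hellinger distance.

(2) Let $Y=\sum_tr_t\le\ell$. Factor $\mathbb P^*-\mathbb P=(\sqrt{\mathbb P^*}-\sqrt{\mathbb P})(\sqrt{\mathbb P^*}+\sqrt{\mathbb P})$. Cauchy–Schwarz gives
$$\mathbb E^*Y-\mathbb EY\le2\beta\big(\sqrt{\mathbb E^*Y^2}+\sqrt{\mathbb EY^2}\big)\le4\sqrt2\,\beta H\le6\beta H.$$

(3) Let the logits move from $z$ to $z+\delta$, with $\|\delta\|_\infty\le\kappa\epsilon$, and put $p_t=\mathrm{softmax}(z+t\delta)$. Then $\|\frac{d}{dt}\sqrt{p_t}\|_2=\frac12\mathrm{sd}_{p_t}(\delta)\le\kappa\epsilon/2$. Integrate over $t\in[0,1]$. ∎

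### A.2 Proof of Theorem 5: Shared Errors Cancel

*The weights.* Let $\mu=(\mathbb P+\mathbb P^*)/2$, and let $f_t\in[0,2]$ be the density of $\mathbb P^*$ with respect to $\mu$ on $\mathcal F_t$. Then $f_t$ is a $\mu$-martingale, and $\mathbb P$ has density $2-f_t$. Define
$$\sigma=\inf\{t:f_t>4/3\},\qquad \Lambda_t=\begin{cases}f_t/(2-f_t)&t<\sigma,\\0&t\ge\sigma,\end{cases}\qquad M_t=\max_{j\le t}|1-\Lambda_j|.$$
Since $\Lambda_t\in[0,2]$, we have $M_t\in[0,1]$. For $j<\sigma$,
$$|1-\Lambda_j|=\frac{2|1-f_j|}{2-f_j}\le3|1-f_j|.$$
For $j\ge\sigma$, we have $|1-\Lambda_j|=1<3|1-f_\sigma|$. Using $\mathbb P\le2\mu$ and Doob's $L^2$ inequality,
$$\mathbb EM_\infty^2\le18\,\mathbb E_\mu\sup_t(1-f_t)^2\le72\sum\frac{(\mathbb P-\mathbb P^*)^2}{2(\mathbb P+\mathbb P^*)}\le72\,\mathrm{hel}^2(\mathbb P,\mathbb P^*)\le288\beta^2,$$
where the sum is over episodes. Also, every bounded $\mathcal F_t$-measurable $Y$ satisfies
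$$\mathbb E^*[Y\mathbf 1\{t<\sigma\}]=\mathbb E[\Lambda_tY]. \tag{4}$$

*Unrolling along $h$.* Put $Q^h=r+\gamma PW^h$. Under either law, $Q_t$ equals $r_t+e_t$ plus the conditional expectation of $U(s_{t+1})$ given $\mathcal F_t$. Alternate this identity with the right inequality of (2) up to time $T$, and subtract the corresponding identity for $W^h$. All terms are bounded and $\mathbb ET\le H+1$, so optional stopping gives
$$U(s_1)-W^h(s_1)\le\mathbb E\Big[\sum_{t<T}e_t+(Q-Q^h)_T\Big]+2\tau H. \tag{5}$$

*Unrolling along $h^*$.* Do the same with the left inequality of (2), stopping at $T\wedge\sigma$:
$$U(s_1)-W^*(s_1)\ge\mathbb E^*\Big[\sum_{t<T\wedge\sigma}e_t+(Q-Q^*)_{T\wedge\sigma}\Big].$$
Since $Q\ge Q^*$, the last term may be dropped on $\{\sigma\le T\}$. By (4),
$$U(s_1)-W^*(s_1)\ge\mathbb E\Big[\sum_{t<T}\Lambda_te_t+\Lambda_T(Q-Q^*)_T\Big]. \tag{6}$$

*Subtracting.* Inequalities (5) and (6) give
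$$W^*(s_1)-W^h(s_1)\le\mathbb E\Big[\sum_{t<T}(1-\Lambda_t)e_t+(1-\Lambda_T)(Q-Q^*)_T+(Q^*-Q^h)_T\Big]+2\tau H.$$
The two terms at time $T$ vanish if $T>\ell$. Otherwise they are at most $HM_T$ and $6\beta H$, the latter by Lemma 3(2). ∎

## B Proof of Theorem 7: Optimality of O-AD

For part 1, let $h(s)=g(Q^*(s,\cdot),s)$. By (1), $W^*(s)\le\langle\pi_h(\cdot|s),Q^*(s,\cdot)\rangle+\tau$. Hence $\|W^*-W^h\|_\infty\le\tau+\gamma\|W^*-W^h\|_\infty$, which gives the bound $\tau H$. No director can exceed $W^*$, so for $\tau=0$ every optimal director attains it. The rest of this section proves parts 2 and 3.

### B.1 The Director Computes an Optimistic Plan

**Lemma 11.** Suppose that $F:[0,H]^{\mathcal S}\to[0,H]^{\mathcal S\times\mathcal A}$ satisfies, for all constants $c\ge0$,
$$U\le U'+c\ \Longrightarrow\ F(U)\le F(U')+\gamma c. \tag{7}$$
Then lines 2–4 stop after $O(H\log(1/\tau)+SH)$ sweeps. If also $F(W^*)\ge Q^*$, the output is a $\tau$-optimistic plan.

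*Proof.* Put $\mathcal TU(s)=\max_{p\in\mathcal K_s}\langle p,F(U)(s,\cdot)\rangle$. By (7), $\mathcal T$ is a monotone $\gamma$-contraction. Let $U^\circ$ be its fixed point. The actor guarantees $w\le\mathcal TU\le w+\tau$.

The inequality $U\ge\mathcal TU$ holds initially. It is preserved because the update $U'=\min\{U,w+\tau\}$ satisfies $U'\ge\mathcal TU\ge\mathcal TU'$. Together with the stopping rule, this gives (2). It also gives $U\ge U^\circ$.

Since $U'\le\mathcal TU+\tau$, after $i$ updates we have $\|U-U^\circ\|_\infty\le\gamma^iH+\tau H$. This is at most $2\tau H$ once $i\ge H\log(1/\tau)$. Each update lowers some coordinate by more than $\tau$, so at most $2SH$ further updates occur.

Finally, suppose that $F(W^*)\ge Q^*$. Then $U\ge W^*$ implies $U'\ge\mathcal TU\ge\mathcal TW^*\ge W^*$. So $U\ge W^*$ throughout, and $Q=F(U)\ge Q^*$. ∎

We check that (3) satisfies (7). Let
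$$\psi(U)=\hat PU+\max\big\{\sqrt{8L/n}\,\widehat{\mathrm{sd}}(U),\,8HL/n\big\},$$
considered on the convex set of vectors with $\max U-\min U\le H$. Take a direction $y\ge0$. The second branch has derivative $\hat Py\ge0$. Where the first branch is active, $\widehat{\mathrm{sd}}(U)\ge H\sqrt{8L/n}$, so its derivative is
$$\hat Py+\sqrt{\frac{8L}n}\,\frac{\hat P[(U-\hat PU)y]}{\widehat{\mathrm{sd}}(U)}\ge\hat Py\Big(1-\frac{H\sqrt{8L/n}}{\widehat{\mathrm{sd}}(U)}\Big)\ge0.$$
Thus $\psi$ is monotone. Since $\psi(U+c)=\psi(U)+c$, property (7) follows. Each sweep makes $S$ actor calls, which proves part 3.

### B.2 Bounding the Surplus

Call episode $k$ *good* if, at its start, every pair $(s,a)$ with $n\ge1$ satisfies
$$|(\hat P-P)W^*|\le\sqrt{\frac{2L}n}\,\widehat{\mathrm{sd}}(W^*)+\frac{3HL}n,\qquad |\hat P(s')-P(s')|\le\sqrt{\frac{2LP(s')}n}+\frac Ln\quad\forall s'. \tag{8}$$
For a fixed number $n$ of i.i.d. samples, the first inequality fails with probability at most $3e^{-L}$ (Audibert et al., 2009, Theorem 1). By Bernstein's inequality, the second fails with probability at most $2e^{-L}$ for each $s'$. By Markov's inequality, the total number of steps $n_{\rm tot}$ exceeds $K^2H$ with probability at most $1/K$.

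A union bound over pairs and $n\le K^2H$ shows that each episode is good with probability at least $1-2/K$. By Lemma 3(2), the remaining episodes contribute at most $12\beta H$ to the regret.

In a good episode, (8) gives $F(W^*)\ge Q^*$, so the plan is $\tau$-optimistic. Let $\mathrm{sd}$ be the standard deviation under $P(\cdot|s,a)$. For every $f:\mathcal S\to[0,H]$, the second inequality of (8) implies
$$|(\hat P-P)f|\le\sqrt{\frac{2SL}n}\,\mathrm{sd}(f)+\frac{SHL}n,\qquad \widehat{\mathrm{sd}}(f)^2\le2\,\mathrm{sd}(f)^2+\frac{2SH^2L}n.$$
To see this, center $f$ at $Pf$. The first bound then follows from Cauchy–Schwarz, and the second from $\hat P(s')\le2P(s')+2L/n$.

Let $D=U-W^*\in[0,H]^{\mathcal S}$. Since $r+\gamma PU\le H$, the truncation in (3) does not increase $|e|$. Split $U=W^*+D$ in both $(\hat P-P)U$ and $\widehat{\mathrm{sd}}(U)$. Using (8) for $(\hat P-P)W^*$ and the two bounds above for the other terms, we get
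$$|e(s,a)|\le C\Big(\gamma\,\mathrm{sd}(W^*)\sqrt{\frac Ln}+\gamma\,\mathrm{sd}(D)\sqrt{\frac{SL}n}+\frac{SHL}n\Big). \tag{9}$$

### B.3 The Loss in One Episode

Condition on the past at the start of a good episode, and write $\|Y\|=(\mathbb EY^2)^{1/2}$. Let $x_t=SL/n(s_t,a_t)$, with $x_t=\infty$ at an unvisited pair and $x_t=0$ for $t>\ell$. Define
$$T=\min\big\{\ell+1,\ \inf\{t:x_1+\dots+x_t>1\}\big\},\qquad X=\min\Big\{1,\sum_tx_t\Big\},\qquad I=\mathbf 1\{T\le\ell\}.$$
Then $\sum_{t<T}x_t\le X$ and $I\le X$.

Let $u_t$ and $v_t$ be the conditional variances of $W^*(s_{t+1})$ and $D(s_{t+1})$ given $\mathcal F_t$. For any $f$, this conditional variance is $\gamma Pf^2-(\gamma Pf)^2\ge\gamma^2\mathrm{sd}(f)^2$. So (9) gives
$$|e_t|\le C\big(\sqrt{u_tx_t/S}+\sqrt{v_tx_t}+Hx_t\big)\qquad\text{for }t<T. \tag{10}$$

**Lemma 12.** In a good episode,
$$W^*(s_1)-W^h(s_1)\le CH\Big(\min\big\{\beta\sqrt{\mathbb EX},\ \ \beta\sqrt{\mathbb EX/S}+\mathbb EX\big\}+\tau\Big).$$

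*Proof.* **Step 1: the remaining variance is $O(H^2)$.** We show that, for every $j$,
$$\mathbb E\Big[\sum_{t\ge j}u_t\,\Big|\,\mathcal F_j\Big]\le H^2,\qquad \mathcal V_j:=\mathbb E\Big[\sum_{j\le t<T}v_t\,\Big|\,\mathcal F_j\Big]\le CH^2. \tag{11}$$

Put $y_t=H-\mathbb E[W^*(s_{t+1})|\mathcal F_t]\in[0,H]$. By (1) and $r\ge0$,
$$0\le H-W^*(s_{t+1})\le\mathbb E[y_{t+1}|\mathcal F_t,s_{t+1}].$$
Jensen's inequality gives $u_t\le\mathbb E[y_{t+1}^2|\mathcal F_t]-y_t^2$. Telescoping proves the first bound.

For the second, put $\Delta_t=(Q-Q^*)_t+2\tau\mathbf 1\{t\le\ell\}\in[0,3H]$. Define $z_t=|e_t|+2\tau$ for $t<T$, $z_T=\Delta_T$, and $z_t=0$ for $t>T$. From (1), (2) and $Q-Q^*=e+\gamma PD$, for $t<T$ we have
$$0\le D(s_{t+1})\le\mathbb E[\Delta_{t+1}|\mathcal F_t,s_{t+1}],\qquad \Delta_t\le z_t+\mathbb E[D(s_{t+1})|\mathcal F_t]. \tag{12}$$
Therefore
$$v_t\le\mathbb E[\Delta_{t+1}^2|\mathcal F_t]-(\Delta_t-z_t)_+^2\le\mathbb E[\Delta_{t+1}^2|\mathcal F_t]-\Delta_t^2+2\Delta_tz_t.$$
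Telescoping up to $T$ and using $\Delta_T^2=\Delta_Tz_T$ yields
$$\mathcal V_j\le2\,\mathbb E\Big[\sum_{t\ge j}\Delta_tz_t\,\Big|\,\mathcal F_j\Big]. \tag{13}$$
Now use $\Delta_t\le3H$, (10), Cauchy–Schwarz, $\sum_{t<T}x_t\le1$ and $\tau\le1$. They give $\mathcal V_j\le CH(H+\sqrt{\mathcal V_j})$. Since $\mathcal V_j\le H^3$ is finite, (11) follows.

**Step 2: weighted sums.** Let $G_t\ge0$ be any nondecreasing adapted process, with $G_0=0$. For nonnegative random variables $c_t$, exchanging the order of summation gives
$$\mathbb E\sum_tG_t^2c_t=\mathbb E\sum_j(G_j^2-G_{j-1}^2)\,\mathbb E\Big[\sum_{t\ge j}c_t\,\Big|\,\mathcal F_j\Big]. \tag{14}$$
By (11), it follows that $\mathbb E\sum_{t<T}G_t^2(u_t+v_t)\le CH^2\|G_\infty\|^2$. Combine this with (10), Cauchy–Schwarz and $X^2\le X$:
$$\mathbb E\Big[\sum_{t<T}G_t|e_t|+HG_TI\Big]\le CH\|G_\infty\|\sqrt{\mathbb EX}. \tag{15}$$
Take $G=M$ and apply Theorem 5. Since $\mathbb EI\le\sqrt{\mathbb EX}$, this proves the lemma with the first entry of the minimum.

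**Step 3: a sharper bound on the variance of $D$.** Let $Z=\sum_tz_t$, which is square integrable because $Z\le3H\ell$. Take $G_t=\max_{j\le t}\mathbb E[Z|\mathcal F_j]$. Doob's inequality gives $\|G_\infty\|\le2\|Z\|$. By (15) and $\|\ell\|\le\sqrt2H$,
$$\|Z\|^2=\mathbb E\sum_tz_t\,\mathbb E[Z|\mathcal F_t]\le\mathbb E\sum_tG_tz_t\le CH\|Z\|\big(\sqrt{\mathbb EX}+\tau\big).$$
Hence $\|Z\|\le CH(\sqrt{\mathbb EX}+\tau)$.

Iterating (12) shows that $\Delta_t\le\mathbb E[Z|\mathcal F_t]$ for $t\le T$. So (13) gives $\mathbb E\sum_{t<T}v_t\le2\|Z\|^2$, and
$$\mathbb E\sum_{t<T}\sqrt{v_tx_t}\le\sqrt2\,\|Z\|\sqrt{\mathbb EX}\le CH(\mathbb EX+\tau). \tag{16}$$

**Step 4: the second entry.** Insert (10) into Theorem 5. For the first term of (10), Cauchy–Schwarz, (14) and (11) give
$$\mathbb E\sum_{t<T}M_t\sqrt{u_tx_t/S}\le H\|M_\infty\|\sqrt{\mathbb EX/S}\le C\beta H\sqrt{\mathbb EX/S}.$$
In all other terms, use $M_t\le1$ and $\beta\le\sqrt2$. By (16), they total at most $CH(\mathbb EX+\tau)$. ∎

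### B.4 Summing over Episodes

Let $X_k$ be the variable $X$ of episode $k$, whether or not that episode is good. Let $n_k(s,a)$ and $m_k(s,a)$ count the visits before and during episode $k$. Then
$$X_k\le SL\sum_{(s,a):\,m_k>0}\min\{1,m_k/n_k\}.$$
For each pair, the first episode that visits it contributes $1$ to the sum. Each later episode contributes at most $\log_2(1+m_k/n_k)=\log_2(n_{k+1}/n_k)$. Since $\mathbb En_{\rm tot}=KH$, Jensen's inequality gives
$$\sum_k\mathbb EX_k\le S^2AL\,(1+\log_2(KH))\le CS^2AL^2.$$
Sum Lemma 12 over the episodes and apply Cauchy–Schwarz. The two entries of the minimum give
$$\mathrm{Reg}(K)\le C\big(\beta HLS\sqrt{AK}+\tau HK\big)$$
and
$$\mathrm{Reg}(K)\le C\big(\beta HL\sqrt{SAK}+HS^2AL^2+\tau HK\big).$$
Both absorb the $12\beta H$ from Section B.2. Together they prove part 2. ∎

## C Proof of Theorem 8: Lower Bounds

We use Assouad's method with one construction for both parts. A vector of signs is hidden in the dynamics for part 1 and in the victim for part 2.

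**The environment.** There are $J=S-2$ decision states with reward $1/2$, and two absorbing states with rewards $1$ and $0$. Each episode starts at an independent uniform decision state.

Let $m=\lfloor(A-1)/2\rfloor$, so that $Jm\ge SA/12$. The actions are $0$ and $(i,\pm)$ for $i\le m$. A leftover action, if there is one, copies action $0$ and is never played.

Fix $c,\delta\in(0,1]$ and signs $\omega',\omega''\in\{\pm1\}^{J\times m}$. At a decision state $s$, action $0$ stays at $s$. Action $(i,\pm)$ moves to the reward-$1$ state with probability $(1\mp\delta\omega'_{s,i})/2$, and to the reward-$0$ state otherwise.

**The victim.** Place the states in $\mathbb R^m$ with disjoint perturbation balls. Near an absorbing state, the victim plays $0$. At an observation $s+z$ near a decision state, let $y_i$ be $mz_i/\epsilon$ clipped to $[-1,1]$, and set
$$\pi(0|s+z)=\gamma,\qquad \pi\big((i,\pm)\,|\,s+z\big)=\frac{1\pm c\,\omega''_{s,i}\,y_i}{2mH}.$$
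The attacker can realize every $y\in[-1,1]^m$. The inequality $\mathrm{hel}^2(p,p')\le\sum_a(p_a-p'_a)^2/p'_a$ gives $\rho^2\le c^2/H$.

**The loss of an attack.** Put $\omega_{s,i}=\omega'_{s,i}\omega''_{s,i}$. If the attacker uses $y$ at $s$, the victim's Bellman equation reads
$$V(s)-\frac H2=\gamma^2\Big(V(s)-\frac H2\Big)-\frac{\gamma c\delta}{2m}\sum_iy_i\omega_{s,i}.$$
The optimal attack is $y=\omega_{s,\cdot}$. Since $\gamma/(1-\gamma^2)\ge H/3$, the suboptimality of $y$ at $s$ is at least
$$\frac{Hc\delta}{6}\cdot\frac1m\sum_i(1-y_i\omega_{s,i}). \tag{17}$$
Nothing informative is observed before the victim leaves $s$. Randomizing $y$, or varying it during the episode, therefore only replaces it by an average in (17).

**Hiding the signs.** Let $\zeta=\frac13\min\{1,\sqrt{Jm/K}\}$ and draw $\omega$ uniformly.

- For part 1, take $\omega'=\omega$, $\omega''\equiv1$, $c=b$ and $\delta=\zeta$. The victim does not depend on $\omega$.
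- For part 2, take $\omega'\equiv1$, $\omega''=\omega$, $c=\min\{b,\zeta\}$ and $\delta=1$. The environment does not depend on $\omega$.

Flipping $\omega_{s,i}$ affects an episode only if it starts at $s$ and exits through the pair $(i,\pm)$. Under any attack, this has probability at most $1/(Jm)$. In that event, one binary outcome changes its probability from $(1+x)/2$ to $(1-x)/2$, where $|x|\le\zeta\le1/3$. The outcome is the next state in part 1 and the sign of the action in part 2. Its KL divergence is $x\log\frac{1+x}{1-x}\le3x^2$.

By the chain rule, the KL divergence between the two laws of up to $K$ episodes is at most $3\zeta^2K/(Jm)\le1/3$. Pinsker's inequality bounds their total variation distance by $1/2$. Pairing each $\omega$ with its flip gives
$$\mathbb E[y_i\omega_{s,i}\mid s^k=s]\le1/2\qquad\text{for every }k\le K+1.$$
By (17), each of these episodes has expected suboptimality at least $Hc\delta/12$. Since $36\sqrt{12}<125$, this is at least $\frac{bH}{125}\min\{1,\sqrt{SA/K}\}$ in part 1, and at least $\frac H{125}\min\{b,\sqrt{SA/K}\}$ in part 2.

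Sum over $k\le K$ for the regret, or take $k=K+1$ for the output adversary. In either case, some $\omega$ gives a loss at least as large as the average. ∎

## D Proof of Theorem 10: Linear Mixture Environments

Let $\Theta$ be the compact set of $\theta$ with $\|\theta\|_2\le1$ for which $P_\theta=\sum_i\theta_iP_i$ is a transition kernel. Define the features $\phi_U(s,a)=(P_iU(s,a)/H)_{i\le d}\in[0,1]^d$.

Each past transition $(s,a,s')$ supplies the feature $\phi_U(s,a)$ and the target $U(s')/H$, where $U$ is taken from the plan of its episode. The target lies in $[0,1]$ and has conditional mean $\langle\theta^*,\phi_U(s,a)\rangle$. At the start of episode $k$, let $\Sigma_k$ be the identity plus the Gram matrix of these features, and let $\hat\theta_k$ be the corresponding ridge estimate.

By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/K$,
$$\|\hat\theta_k-\theta^*\|_{\Sigma_k}\le B:=1+\sqrt{d\log\big(K(1+dK^2H)\big)}$$
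for all $k$ at which at most $K^2H$ steps have been taken. Let $\Theta_k=\{\theta\in\Theta:\|\hat\theta_k-\theta\|_{\Sigma_k}\le B\}$, replaced by $\Theta$ if it is empty. Define
$$F(U)(s,a)=r(s,a)+\gamma\max_{\theta\in\Theta_k}P_\theta U(s,a).$$
This operator satisfies (7). As in Section B.2, the episodes in which the displayed confidence bound fails contribute at most $12\beta H$.

In every other episode, $\theta^*\in\Theta_k$, so $F(W^*)\ge Q^*$ and Lemma 11 gives a $\tau$-optimistic plan. By Cauchy–Schwarz, its surplus satisfies
$$|e_t|\le2BH\sqrt{x_t},\qquad x_t:=\|\phi_U(s_t,a_t)\|^2_{\Sigma_k^{-1}}.$$
Define $T$ and $X_k$ from these $x_t$ as in Section B.3. Identity (14) with $c_t=\mathbf 1\{t\le\ell\}$ gives $\mathbb E\sum_{t\le\ell}M_t^2\le288\beta^2H$. Conditionally on the past, Theorem 5 and Cauchy–Schwarz then yield
$$W^*(s^k)-W^{h_k}(s^k)\le C\beta BH^{3/2}\sqrt{\mathbb EX_k}+2\tau H.$$

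Finally, $\det(\mathrm{Id}+G)\ge1+\operatorname{tr}G$ for positive semidefinite $G$. Hence
$$X_k\le\log_2\Big(1+\sum_tx_t\Big)\le\log_2\frac{\det\Sigma_{k+1}}{\det\Sigma_k}.$$
Since $\det\Sigma_{K+1}\le(1+n_{\rm tot})^d$, we get $\sum_k\mathbb EX_k\le d\log_2(1+KH)$. Summing over episodes with Cauchy–Schwarz completes the proof. ∎
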